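# Decidability Conditions for Risk-Sensitive Planning with Positive and Negative Rewards: Two Dichotomies

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive planners maximize the expected utility of the total reward. We study for which utility functions this can be done by an algorithm, for finite Markov decision process models (MDPs) with rational probabilities and integer rewards of both signs. First, fix any exponentially bounded utility function whose risk attitude converges at high or at low wealth levels. Then optimal actions are computable if and only if the function is linear, or exponential with a computable base. This holds for MDPs that terminate so quickly that all expected utilities exist and are finite. Second, fix a utility function that is a polynomial plus a sum of exponentials, with rational parameters, and consider MDPs in which all policies terminate. Then the existence and the finiteness of the optimal expected utility of a given state are undecidable if the function grows exponentially in both directions, and decidable otherwise. In the undecidable case, no algorithm can even select an action with finite expected utility when one is known to exist.

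## 1 Introduction

Liu and Koenig [9] proposed a foundation for risk-sensitive planning in three steps: determine when optimal expected utilities exist and are finite, describe the optimal policies, and compute them. They gave sufficient conditions for the first step and found MDPs with both positive and negative rewards to be the difficult case. In this paper, we determine limits of this program for finite MDPs with rational probabilities and integer rewards. The utility function is always fixed, and only the MDP is the input.

Our first result concerns the computation of optimal policies. Among exponentially bounded utility functions whose risk attitude converges at one end of the wealth scale, *only linear and exponential ones can have an exact planner* (Theorem 5). This rules out exact planners for all other one-switch, piecewise linear, power and sum-of-exponentials utility functions. One change of preference that is never reversed suffices to make planning uncomputable (Theorem 4).

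Our second result concerns the first step itself. For $U(w)=2^w-2^{-w}$, it is undecidable whether the optimal value of a given state exists. It is also undecidable whether this value is finite, even if all values are known to exist (Theorem 8). Thus, the sufficient conditions of [9] cannot be refined into an exact test for the value of a given state. Among polynomials plus sums of exponentials with rational parameters, we identify exactly the utility functions for which this happens on terminating MDPs (Theorem 9).

## 2 Risk Attitudes and Wealth Levels

A utility function is a non-decreasing function $U:\mathbb Z\to\mathbb R$. It is *linear* if $U(w)=c+c'w$, which includes constants, and *exponential* if $U(w)=c+c'\gamma^w$ with $c'\ne0$ and $0<\gamma\neq1$. We assume throughout that $U$ is *exponentially bounded*, and fix any $C>0$ and integer $\Gamma\ge2$ with
$$|U(w)|\le C\,\Gamma^{|w|}\quad\text{for all }w.$$

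A *lottery* is an integer-valued random variable with finite support and rational probabilities. A decision maker at wealth level $w$ evaluates lottery $X$ by $E[U(w+X)]$. Table 1 shows a decision maker who strictly prefers a sure reward exactly at the wealth levels $w\le-3$.

Table 1: Expected Utilities for $U(w)=w-2^{-w}$

| | $w=-3$ | $w=-2$ | $w=-1$ |
|---|---|---|---|
| Reward 1 for sure | $-6.0$ | $-3.0$ | $-1.0$ |
| Reward 0 (40%) or 2 (60%) | $-6.2$ | $-3.0$ | $-0.9$ |

Let $\Delta(w)=U(w+1)-U(w)$. For rational $q>0$, let $Y_q$ be $0$ with probability $q/(1+q)$ and $2$ otherwise. Then
$$E[U(w+Y_q)]-U(w+1)=\frac{\Delta(w+1)-q\,\Delta(w)}{1+q}.\tag{1}$$
The ratio $\Delta(w+1)/\Delta(w)$ therefore describes the local risk attitude. D1 says that it converges at one end of the wealth scale.

**D1:** As $w\to+\infty$ or as $w\to-\infty$, either $\Delta(w)$ is eventually zero, or it is eventually positive and $\Delta(w+1)/\Delta(w)$ has a limit in $[0,\infty]$.

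D1 holds if $U'>0$ and the absolute risk aversion $-U''/U'$ [16] has a finite or infinite limit at one end. By Eq. (1), it also holds if the ranking of every pair of lotteries is eventually constant. It thus covers sums of polynomials times exponentials, including Bell's one-switch functions [3], and all functions that are eventually linear, a power or a logarithm.

Our main construction needs only the following property, which Table 1 illustrates.

**D2:** There are lotteries $X,X_1,\dots,X_n$ such that the set of wealth levels at which $X$ is strictly preferred to all of $X_1,\dots,X_n$ is nonempty, and is bounded from above or from below.

## 3 Markov Decision Process Models

An MDP has a finite state space $S$, finitely many actions in each state, rational transition probabilities $P(s'|s,a)$ and integer rewards $r(s,a,s')$. The goal states $G\subseteq S$ are absorbing with reward zero. Policies may be randomized and history-dependent. We write $w_T$ for the sum of the first $T$ rewards and $\tau$ for the first time step in a goal state. We use two termination conditions, of which the second implies the first.

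**D3:** For all policies and all initial states, $\tau<\infty$ with probability one.

**D4:** For all $s\notin G$ and all actions $a$, $\ \sum_{s'\notin G}P(s'|s,a)\,\Gamma^{|r(s,a,s')|}\le\frac12$.

## 4 Optimal Values and Optimal Actions

Following [9], the value of policy $\pi$ in state $s$ is
$$v_U^\pi(s)=\lim_{T\to\infty}v^\pi_{U,T}(s),\qquad v^\pi_{U,T}(s)=E^{s,\pi}[U(w_T)].$$
It *exists* if the limit exists in $[-\infty,\infty]$. The optimal value $v_U^*(s)=\sup_\pi v_U^\pi(s)$ exists if $v_U^\pi(s)$ exists for all $\pi$.

The following standard lemma shows that D4 removes all problems of existence and finiteness. Let $\hat w_T$ be the sum of the absolute values of the first $T$ rewards.

**Lemma 1.** *Assume that D4 holds, and let $R$ bound the absolute rewards of the transitions into goal states. Then, for all $\pi$, $s$ and $t\ge0$,*
$$E^{s,\pi}[\Gamma^{\hat w_t};\tau>t]\le2^{-t},\qquad E^{s,\pi}[\Gamma^{\hat w_\tau};\tau=t+1]\le\Gamma^R2^{-t}.\tag{2}$$
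*All values exist, are finite and equal $E^{s,\pi}[U(w_\tau)]$. The function $V(s,w)=\sup_\pi E^{s,\pi}[U(w+w_\tau)]$ satisfies $|V(s,w)|\le2C\Gamma^{R+|w|}$ and*
$$V(s,w)=\max_a\sum_{s'}P(s'|s,a)\,V(s',w+r(s,a,s')).\tag{3}$$
*A policy that always executes a maximizing action for its current state and total reward is optimal.*

*Proof.* The first bound in Eq. (2) follows from D4 by induction, and the second from the first. Hence $E^{s,\pi}[\Gamma^{\hat w_\tau}]\le2\Gamma^R$. This bounds $V$ and, by dominated convergence, gives the values. Conditioning on the first transition gives Eq. (3). For a maximizing policy, $V(s,0)=E^{s,\pi}[V(s_T,w_T)]$ for all $T$, and the right-hand side tends to $E^{s,\pi}[U(w_\tau)]$ by Eq. (2). ∎

An action is *optimal* in $s$ if it attains the maximum in Eq. (3) for $w=0$. These are exactly the actions with which optimal policies can start. An *exact planner* for $U$ is an algorithm that, given an MDP that satisfies D4 and a state, returns an optimal action. It may break ties arbitrarily and need not compute a value or an entire policy.

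## 5 Existing Results

### 5.1 Existence and Finiteness

Liu and Koenig [9] give sufficient conditions for several classes of utility functions. D3 implies their conditions C5–C7, which concern the expected sums of the positive and of the negative rewards. By Eq. (2), D4 implies their condition C14, which requires finite exponential moments of both sums.

### 5.2 Planning Algorithms

Linear and exponential utility functions rank lotteries independently of the wealth level [16], which permits dynamic programming on the original states [4, 5, 17]. Su, Grand-Clément and Petrik [19] treat concave exponential utility functions under D3 with rewards of both signs. Marthe, Garivier and Vernade [12] show that these two families are essentially the only ones that such dynamic programming can optimize. This does not exclude other algorithms. Indeed, one can add the wealth level to the state [2, 8], which yields approximation methods [10] and, for negative rewards, an exact algorithm for linear-plus-exponential one-switch utility functions [11].

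### 5.3 Lower Bounds

The closest result is due to Piribauer and Baier [15]. They reduce the Positivity problem for linear recurrence sequences, whose decidability is open, to threshold problems for several specific objectives with integer rewards. We borrow two of their ideas: representing a signed number as the difference of the values of two states, and inspecting all wealth levels with a geometrically distributed walk.

Balaji et al. [1] simulate programs by value iteration, using a common offset to eliminate subtraction, and prove finite-horizon planning EXPTIME-complete. Lemma 2 combines these ideas. Encoding a tape as a real number, as in Lemma 3, is classical [6]. The telescoping sum of squares in Lemma 7 is related to the expansion of a parabola into sawtooth functions used by Yarotsky [20].

## 6 New Results: Overview

We show that Eq. (3) can run a machine, with the wealth level in the role of time. A change of preference starts the machine, and the utility function otherwise cancels out. Two lemmata are used for both dichotomies.

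A *max form* is the maximum of finitely many linear forms with rational coefficients. Max forms are positively homogeneous. Differences of max forms are effectively closed under rational linear combinations, maxima and minima, since
$$\max(F_1-F_2,\,F_3-F_4)=\max(F_1+F_4,\,F_3+F_2)-(F_2+F_4).$$

Let $\theta=1/(2\Gamma)$. For given $m\ge1$, let $\bar U(w)$ be the average of $U(w),\dots,U(w+m)$, and let
$$D(w)=\big(U(w+r)-U(w)\big)_{r=1,\dots,m}.$$
Lemma 2 turns max forms into an MDP that satisfies D4.

**Lemma 2.** *Let $F_j^\pm(x,y)$, $1\le j\le d$, be max forms on $\mathbb R^d\times\mathbb R^m$ whose coefficients are at most $\Lambda$ in absolute value. Let $\sigma\in\{-1,1\}$, and let $\varepsilon$ be rational with $0<\varepsilon\le\theta/(dm(m+1)\Lambda)$. Then one can construct an MDP with non-goal states $s_j^\pm$ that satisfies D4, has $R=m$, and obeys*
$$V(s_j^\pm,w)=\theta\bar V(w-\sigma)+(1-\theta)\bar U(w)+\varepsilon F_j^\pm\big(x(w-\sigma),D(w)\big)\tag{4}$$
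*for all $w$. Here $\bar V(w)$ is the average of the $2d$ numbers $V(s_j^\pm,w)$, and $x_j(w)=\frac12\big(V(s_j^+,w)-V(s_j^-,w)\big)$.*

*Proof.* There are $m+1$ goal states, numbered from zero. State $s_j^\pm$ has one action for each linear form $\sum_i\ell_ix_i+\sum_{r=1}^m\ell'_ry_r$ of $F_j^\pm$. Put $\ell'_0=-\sum_{r\ge1}\ell'_r$. The action leads

- to $s_i^+$ and $s_i^-$, with reward $-\sigma$, with probabilities $\frac\theta{2d}+\frac{\varepsilon\ell_i}2$ and $\frac\theta{2d}-\frac{\varepsilon\ell_i}2$, respectively;
- to goal state number $r$, with reward $r$, with probability $\frac{1-\theta}{m+1}+\varepsilon\ell'_r$, for $0\le r\le m$.

These probabilities are nonnegative by the bound on $\varepsilon$, and they sum to one. The non-goal states receive total probability $\theta$, so D4 holds. Substituting into Eq. (3) gives Eq. (4). ∎

A *queue machine* has a finite set $Q$ of control states, symbols $0,\dots,k-1$ with $k\ge2$, and one rule for each pair $(q,b)$ of a control state and a symbol. A configuration consists of a control state $q$ and a nonempty word $b_0\cdots b_{L-1}$. The applicable rule, that for $(q,b_0)$, deletes $b_0$, appends one or two symbols and sets the next control state. These are the clockwise Turing machines of Neary and Woods [13], which simulate Turing machines.

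We assume that two control states, acc and rej, are never left. A configuration is *accepted* or *rejected* if its run enters acc or rej, respectively. There are disjoint recursively enumerable sets that no decidable set separates [18]. We can therefore fix one machine with the following property:

$(\star)$ No decidable set contains all accepted configurations and no rejected one.

In particular, it is undecidable whether a configuration is rejected. It is also undecidable whether it is neither accepted nor rejected, since one could otherwise run the machine on the remaining configurations.

For an integer $B\ge4k$, the *code* of a configuration is the vector $z=(e,u,p,\xi,\zeta)\in[0,k]^d$, where $d=|Q|+4$, $e$ is the unit vector of the control state, and
$$u=\sum_{l<L}b_lB^{-l},\qquad p=B^{-(L-1)},\qquad\xi=up,\qquad\zeta=p^2.$$
We write $z^0,z^1,\dots$ for the codes along a run.

Choose $h_{\rm acc},h_{\rm rej}\in\{-1,0,1\}$ and let $h(z)=h_{\rm acc}e_{\rm acc}+h_{\rm rej}e_{\rm rej}$. The *score* of a configuration is $h_{\rm acc}$ if it is accepted, $h_{\rm rej}$ if it is rejected, and zero otherwise. Every convergent sum of the $h(z^n)$ with positive weights has the score as its sign.

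Lemma 3 expresses one step of the machine by max forms. Their common part is a difference of squares, which will let us evaluate it exactly in Section 8.

**Lemma 3.** *Let $K=4kB$. One can construct max forms $M_j^\pm$ on $\mathbb R^d$, with coefficients at most $5k^3B$ in absolute value, such that every code $z$ and its successor $z'$ satisfy*
$$M_j^\pm(z)=K\big(u^2-B^{-2}u'^2+h(z)\big)\pm z'_j.\tag{5}$$

*Proof.* Let $\nu=\sum_qe_q$, which equals one for codes. Consider the rule $i=(q,b)$ with next control state $q'$. Put $(\omega,\lambda)=(b',1)$ if it appends $b'$, and $(\omega,\lambda)=(b'+b''/B,\,1/B)$ if it appends $b'b''$. With $\mathbf 1_{q'}$ the unit vector of $q'$, define the linear maps
$$N_iz=\Big(\nu\mathbf 1_{q'},\ B(u-b\nu)+\omega p,\ \lambda p,\ \lambda\big(B(\xi-bp)+\omega\zeta\big),\ \lambda^2\zeta\Big),$$
$$\mu_i(z)=2bu-b^2\nu-\frac{2\omega(\xi-bp)}B-\frac{\omega^2\zeta}{B^2}-(\nu-e_q)+h(z).$$
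Let $M_j^\pm(z)=\max_i\big(K\mu_i(z)\pm(N_iz)_j\big)$. The coefficients of $\mu_i$ and $N_i$ are at most $k^2$ and $kB$ in absolute value, which gives the stated bound.

Let $z$ be a code. For every rule $i$, the number $\eta_i=u-b_0+\omega p/B$ is a base-$B$ fraction with digits at most $k-1$. Hence $0\le\eta_i\le(k-1)/(B-1)\le1/4$. Expanding the square shows that
$$\mu_i(z)=u^2+h(z)-(b_0-b+\eta_i)^2-(1-e_q).$$
Thus $\mu_i(z)-u^2-h(z)$ is at least $-1/16$ for the applicable rule and at most $-9/16$ for every other rule. The applicable rule therefore leads in $K\mu_i(z)$ by at least $2kB$.

The $u$-coordinate of $N_iz$ is $B(b_0-b+\eta_i)$, its $\xi$-coordinate is $\lambda p$ times this number, and its other coordinates lie in $[0,1]$. All are at most $kB$ in absolute value, so the applicable rule attains every maximum. For this rule, $N_iz=z'$ and $\eta_i=u'/B$, which gives Eq. (5). ∎

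We write $\Psi_j=\frac12(M_j^+-M_j^-)$. By homogeneity, $\Psi(cz)=cz'$ for all codes $z$ and all $c\ge0$.

## 7 Optimal Actions

### 7.1 General Utility Functions

We know nothing about $U$ apart from its growth bound and D2, so the machine may be started at many wealth levels, and these runs may interfere. We let the last start erase everything before it. This is possible because the bound on $V$ in Lemma 1 does not depend on the max forms.

**Theorem 4.** *Assume that $U$ is exponentially bounded and D2 holds. Then there is no exact planner for $U$. This remains true for MDPs with a fixed number of states and a fixed set of rewards, depending only on $U$.*

*Proof.* Adding the same integer to all lotteries in D2 only shifts the set of wealth levels. We may therefore assume that their outcomes lie in $\{0,\dots,m\}$. Each difference $E[U(w+X)]-E[U(w+X_i)]$ is then a rational linear form $\ell_i(D(w))$. Let
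$$g(y)=\max\big(0,\min_i\ell_i(y)\big).$$
If the set in D2 is bounded from above, let $w_*$ be its maximum and $\sigma=1$. Otherwise, let $w_*$ be its minimum and $\sigma=-1$. Then
$$g_*:=g(D(w_*))>0,\qquad g(D(w_*+n\sigma))=0\quad\text{for all }n\ge1.$$
Fix an integer $H$ with $Hg_*\ge2C\Gamma^{m+|w_*|+1}$. The lotteries and the integers $w_*,\sigma,H,\Gamma$ are the only information about $U$ that the reduction uses.

*Running the machine.* Take $B=4k$ and $(h_{\rm acc},h_{\rm rej})=(1,-1)$. Given a configuration with code $z^0$, define
$$\tilde x_j=\max(x_j-Hg(y),0)+\min(x_j+Hg(y),0),\qquad\Phi(x,y)=\Psi(\tilde x)+g(y)z^0.$$
Compute max forms with $F_j^+-F_j^-=2\Phi_j$ and apply Lemma 2. Subtracting the two instances of Eq. (4) gives
$$x(w)=\varepsilon\,\Phi\big(x(w-\sigma),D(w)\big).$$
By Lemma 1, $|x_j(w_*-\sigma)|\le Hg_*$ for all $j$. At $w=w_*$ we therefore have $\tilde x=0$, and $x(w_*)=\varepsilon g_*z^0$. At $w=w_*+n\sigma$ with $n\ge1$ we have $g=0$ and $\tilde x=x$. By induction,
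$$x(w_*+n\sigma)=\varepsilon^{n+1}g_*z^n\qquad(n\ge0).\tag{6}$$

*Reading the result.* Add two states $s_{\rm walk}^\pm$ with one action each. It stays with probability $\theta/2$ and reward $\sigma$. It leads to each of $s_{\rm acc}^\pm$ and $s_{\rm rej}^\mp$ with probability $\theta/4$, and to a goal state otherwise, all with reward zero. Here the indices acc and rej refer to the coordinates $e_{\rm acc}$ and $e_{\rm rej}$.

Also add an initial state with two actions $a^\pm$. Action $a^\pm$ leads to $s^\pm_{\rm walk}$ with probability $\Gamma^{-|w_*|}/2$ and reward $w_*$, and otherwise to a goal state with reward zero. D4 still holds, and $V$ is unchanged on the old states.

Let $\delta(w)=V(s^+_{\rm walk},w)-V(s^-_{\rm walk},w)$. Eq. (3) gives
$$\delta(w)=\tfrac\theta2\big(\delta(w+\sigma)+h(x(w))\big).$$
By Lemma 1, $(\theta/2)^n\delta(w_*+n\sigma)\to0$. Hence, by Eq. (6),
$$\delta(w_*)=g_*\sum_{n\ge0}(\theta\varepsilon/2)^{n+1}h(z^n).$$
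Thus $a^+$ is the only optimal action if the configuration is accepted, and $a^-$ is the only one if it is rejected. The set of configurations for which an exact planner returns $a^+$ would contradict $(\star)$. The states and the possible rewards do not depend on the configuration. ∎

### 7.2 Convergent Risk Attitudes

Under D1, the only utility functions that escape Theorem 4 are those with a constant risk attitude. This gives the first dichotomy.

**Theorem 5.** *Assume that $U$ is exponentially bounded and D1 holds. Then there is an exact planner for $U$ if and only if $U$ is linear, or exponential with a computable base $\gamma$.*

*Proof.* We first show that D2 holds unless $U$ is linear or exponential. If $U$ is not constant but $\Delta$ is eventually zero at one end, then the choice of the sure reward 1 over the sure reward 0 witnesses D2.

Otherwise, let $\gamma\in[0,\infty]$ be the limit in D1. The ratio $\rho(w)=\Delta(w+1)/\Delta(w)\in[0,\infty]$ is defined unless both increments vanish. Suppose that $\rho(w_0)$ is defined and differs from $\gamma$, and choose a rational $q$ strictly between them. By Eq. (1), the strict preference between $Y_q$ and the sure reward 1 at $w_0$ is reversed at all wealth levels sufficiently far toward the end given by D1. So D2 holds.

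In the remaining case, $\rho(w)=\gamma$ wherever it is defined. If $\Delta(w)>0$, then $\rho(w)<\infty$ and $\rho(w-1)>0$. Hence $0<\gamma<\infty$ and $\Delta(w\pm1)>0$. By induction, $\Delta(w)=\Delta(0)\gamma^w$ for all $w$, so $U$ is linear or exponential.

Now let $U$ be linear or exponential. Then the maximizers in Eq. (3) do not depend on $w$, so some stationary deterministic policy is optimal. It suffices to compare these finitely many policies. In the linear case, their expected total rewards solve rational linear systems. In the exponential case, the numbers $E^{s,\pi}[\gamma^{w_\tau}]$ solve a linear system that is nonsingular by D4, because the growth bound forces $1/\Gamma\le\gamma\le\Gamma$. Comparing them amounts to finding the signs of rational polynomials at $\gamma$. This can be done by exact arithmetic if $\gamma$ is algebraic, and by approximation if $\gamma$ is computable and transcendental.

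Conversely, apply an exact planner for an exponential $U$ to the one-step choice between $Y_q$ and the sure reward 1. By Eq. (1), its answer certifies $\gamma\ge q$ or $\gamma\le q$. Bisection then computes $\gamma$. ∎

In particular, the exact algorithm of [11] has no extension to rewards of both signs, even for the single function $U(w)=w-2^{-w}$.

D1 cannot simply be dropped from Theorem 5. The function $U(w)=\lfloor w/2\rfloor$ has an exact planner, since adding the parity of the total reward to the state makes the problem risk-neutral.

### 7.3 Bounded Functions

Bounded utility functions need no condition on the risk attitude if we allow a *ruin state*, which is never left and pays $-1$ at every step.

**Corollary 6.** *Assume that $U$ is bounded and not constant. Consider the MDPs with a ruin state that satisfy D4 when this state is counted as a goal state. Their values exist and are finite, but no algorithm returns an optimal action for all of them.*

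*Proof.* Put $V(\text{ruin},w)=U(-\infty)$. By bounded convergence, the values exist and Eq. (3) determines the optimal actions as before, with $|V|\le\sup|U|$. In Lemma 2, treat ruin as one more outcome, with the additional coordinate $U(-\infty)-U(w)$ of $D(w)$. The proof of Theorem 4 then applies to lotteries that may have the outcome $-\infty$.

Let $X$ be $-\infty$ with rational probability $\eta>0$ and $1$ otherwise. For small $\eta$, $X$ is strictly preferred to the sure reward 0 at some $w$ with $\Delta(w)>0$. It is not preferred at large $w$, because
$$E[U(w+X)]-U(w)\to-\eta\big(U(+\infty)-U(-\infty)\big)<0.\qquad∎$$

## 8 Existence and Finiteness

We now weaken D4 to D3, so that values can be infinite or fail to exist. We first construct an MDP whose optimal value has the score of a configuration as its sign. We then amplify positive and negative values to $+\infty$ and $-\infty$.

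### 8.1 The Sign of the Optimal Value

Section 7 needed only the difference of two values. Here we need a value itself, which depends on the entire run of the machine. The squares in Eq. (5) make this dependence telescope.

**Lemma 7.** *Let $\alpha,\beta>1$ be rational, $\Gamma\ge\max(\alpha,\beta)$ and $W(w)=\alpha^w-\beta^{-w}$. Given a configuration, one can construct an MDP that satisfies D4 and has a state $s_0$ such that the sign of $v_W^*(s_0)$ is the score of the configuration.*

*Proof.* We use Lemma 2 for the utility function $W$, with $m=2$ and $\sigma=1$. The vector $D(w)$ is the image of $(\alpha^w,\beta^{-w})$ under a rational matrix with determinant $(\alpha-1)(1-1/\beta)(1/\beta-\alpha)\ne0$. Hence $W(w-1)$, $W(w)$ and $W(w+1)$ are rational linear forms in $D(w)$, and there are max forms $g^\pm$ with
$$g^+(D(w))=|W(w+1)|+\tfrac\alpha\beta|W(w-1)|,\qquad g^-(D(w))=\big(\alpha+\tfrac1\beta\big)|W(w)|.$$
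Without the absolute values, the two right-hand sides are equal. Since $W(w)$ has the sign of $w$, their difference is zero for $w\ne0$ and is a rational number $g_*>0$ for $w=0$.

Let $F_j^\pm(x,y)=M_j^\pm(x)+2z_j^0g^\pm(y)$. These are max forms because $z_j^0\ge0$. Their coefficients are bounded by $\Lambda=c_1B$, for an integer $c_1$ that depends neither on $B$ nor on the configuration. Put
$$\varepsilon=\frac\theta{6dc_1B},\qquad\kappa=\frac1{\varepsilon B^2}=\frac{6dc_1}{\theta B},$$
and fix $B\ge4k$ so large that $\kappa\le\theta/2$. Apply Lemma 2.

*The differences.* For $w\neq0$, we have $x(w)=\varepsilon\Psi(x(w-1))$ and thus $\|x(w)\|_\infty\le\theta\|x(w-1)\|_\infty$. For $w<0$, Lemma 1 gives $\|x(w)\|_\infty\le\theta^n\|x(w-n)\|_\infty\to0$. Hence $x(w)=0$ for $w<0$, and $x(n)=\varepsilon^{n+1}g_*z^n$ for $n\ge0$.

*The average.* Let $\bar z$ be the average of the coordinates of $z^0$. Averaging Eq. (4) and using Eq. (5) gives
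$$\bar V(w)=\theta\bar V(w-1)+f(w)+\varphi(w),\tag{7}$$
where $\varphi(w)=0$ for $w\le0$ and
$$f(w)=(1-\theta)\bar W(w)+\varepsilon\bar z\,(g^++g^-)(D(w)),$$
$$\varphi(n+1)=\varepsilon^{n+2}g_*K\big(u_n^2-B^{-2}u_{n+1}^2+h(z^n)\big)\qquad(n\ge0).$$
Here $u_n$ is the $u$-coordinate of $z^n$. Let $J=\sum_{n\ge0}B^{-2n}h(z^n)$, whose sign is the score. Since $\kappa\varepsilon=B^{-2}$ and $u_n$ is bounded, the squares telescope:
$$\sum_{n\ge0}\kappa^n\varphi(n)=\kappa\varepsilon^2g_*K\,(u_0^2+J).$$
Iterating Eq. (7) downward gives $\theta\bar V(-1)=\sum_{n\ge1}\theta^nf(-n)$. Summing Eq. (7) with weights $\kappa^n$ therefore yields
$$(1-\theta\kappa)\sum_{n\ge0}\kappa^n\bar V(n)=\sum_{n\ge1}\theta^nf(-n)+\sum_{n\ge0}\kappa^nf(n)+\kappa\varepsilon^2g_*K\,(u_0^2+J).\tag{8}$$
All series converge absolutely because $\kappa\Gamma<\theta\Gamma=1/2$. On each of the ranges $w\ge1$ and $w\le-1$, the function $f$ is an explicit rational combination of $\alpha^w$ and $\beta^{-w}$. The two series involving $f$ thus have rational sums that we can compute.

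*The initial state.* Add a state $s_{\rm walk}$ with one action. It stays with probability $\kappa$ and reward $1$. With reward zero, it leads to a uniformly chosen state $s_j^\pm$ with probability $\theta/2$, and to a goal state otherwise. By Eq. (8),
$$V(s_{\rm walk},0)=\sum_{n\ge0}\kappa^n\Big(\tfrac\theta2\bar V(n)+\big(1-\kappa-\tfrac\theta2\big)W(n)\Big)=v_0+c_2J,$$
where $c_2>0$ and the rational number $v_0$ can be computed from the configuration.

Since $W$ is rational-valued and unbounded in both directions, we can find a lottery $Z$ with $E[W(Z)]=-v_0$. The only action of $s_0$ leads with probability $1/2$ to $s_{\rm walk}$ with reward zero, and otherwise to goal states with reward $Z$. Then D4 holds and $v_W^*(s_0)=c_2J/2$. ∎

### 8.2 Exponential Growth in Both Directions

We now consider utility functions that are asymptotically exponential at both ends, such as the one-switch function $2^w-2^{-w}$.

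**D5:** There are rationals $c_+,c_->0$ and $\alpha,\beta>1$, and reals $1\le\alpha_0<\alpha$ and $1\le\beta_0<\beta$, such that, uniformly in $w$,
$$U(w)=c_+\alpha^w-c_-\beta^{-w}+O(\alpha_0^w+\beta_0^{-w}).$$

**Theorem 8.** *Assume that D5 holds. For a given MDP that satisfies D3 and a given state $s$,*

**a.** *it is undecidable whether $v_U^*(s)$ is finite, even if all values are known to exist;*

**b.** *it is undecidable whether $v_U^*(s)$ exists, and also whether the values exist for all policies and all states;*

**c.** *no algorithm returns an action with which some policy with finite $v_U^\pi(s)$ starts, even if all values are known to exist and $v^*_U(s)$ is known to be finite.*

*Proof.* Take $W$ and $\Gamma$ as in Lemma 7. Put $A_+=c_+(1-1/\alpha)$, $A_-=c_-(1-1/\beta)$ and $A_0=A_+A_-/(A_++A_-)$. We call a sequence of functions of $w$ a *remainder* if it converges pointwise and is bounded in absolute value by a constant times $\Gamma^{|w|}$.

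State $s_{\rm up}$ stays with probability $1/\alpha$ and reward $1$. State $s_{\rm down}$ stays with probability $1/\beta$ and reward $-1$. Otherwise, both lead to a new goal state with reward zero. Then
$$E^{s_{\rm up}}[U(w+w_n)]=U(w)+\sum_{l=1}^n\alpha^{-l}\Delta(w+l-1)=nA_+\alpha^w+\text{remainder}.$$
Indeed, the term $c_+\alpha^w$ of $U$ contributes $A_+\alpha^w$ to every summand, and the other terms contribute $O(\Gamma^{|w|}(\alpha_0/\alpha)^l)$. In the same way,
$$E^{s_{\rm down}}[U(w+w_n)]=U(w)-\sum_{l=1}^n\beta^{-l}\Delta(w-l)=-nA_-\beta^{-w}+\text{remainder}.$$

Take the MDP of Lemma 7 and change each of its goal states so that it leads, with reward zero, to $s_{\rm up}$ and $s_{\rm down}$ with probabilities proportional to $A_-$ and $A_+$. The new MDP satisfies D3 and offers no new choices. Starting in a former goal state at wealth level $w$, the expected utility after $n$ steps is $nA_0W(w)+\varrho_n(w)$ for a remainder $\varrho_n$.

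Let $\tau$ still denote the first time step in a former goal state, and $v_W^\pi$ the values in the MDP of Lemma 7. For every state $s$ of that MDP,
$$v_{U,T}^\pi(s)=E^{s,\pi}[U(w_T);\tau>T]+E^{s,\pi}\big[(T-\tau)A_0W(w_\tau)+\varrho_{T-\tau}(w_\tau);\,\tau\le T\big].$$
By Eq. (2), the first term and $T\,E^{s,\pi}[|W(w_\tau)|;\tau>T]$ tend to zero, and $E^{s,\pi}[(1+\tau)\Gamma^{|w_\tau|}]$ is bounded uniformly in $\pi$. Dominated convergence gives
$$v_{U,T}^\pi(s)=TA_0\,v_W^\pi(s)+c^\pi(s)+o(1),\tag{9}$$
where $c^\pi(s)$ is bounded uniformly in $\pi$. Hence all values of the new MDP exist. Since $v_W^*(s_0)$ is attained by Lemma 1,
$$v_U^*(s_0)\ \text{ is }\ +\infty,\ \text{finite or }-\infty\ \text{ if the score is }\ 1,\ 0\text{ or }-1,\ \text{respectively.}$$

**a.** Take $(h_{\rm acc},h_{\rm rej})=(1,-1)$. Then $v_U^*(s_0)$ is finite exactly if the configuration is neither accepted nor rejected, which is undecidable.

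**b.** Take $(h_{\rm acc},h_{\rm rej})=(0,-1)$. Add a slow copy of $s_{\rm up}$ that spends one extra step with reward zero before each transition. Its expected utility after $T$ steps is $\lfloor T/2\rfloor A_+$ plus a convergent sequence, and its two states have value $+\infty$.

Add a state $s_1$ that leads with reward zero to $s_0$, the slow copy and $s_{\rm down}$, with probabilities proportional to $1$, $2A_-$ and $A_+$. If the agent continues with $\pi$ in $s_0$, then its expected utility after $T+1$ steps is a fixed positive multiple of
$$TA_0\,v_W^\pi(s_0)+A_+A_-\big(2\lfloor T/2\rfloor-T\big)$$
plus a convergent sequence. If the configuration is rejected, this tends to $-\infty$ for every $\pi$, and all values exist. Otherwise, some $\pi$ has $v_W^\pi(s_0)=0$, and the expression alternates between $0$ and $-A_+A_-$. Thus $v_U^*(s_1)$ exists, and all values exist, exactly if the configuration is rejected.

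**c.** Build the MDP twice, with $(h_{\rm acc},h_{\rm rej})=(0,-1)$ and with $(-1,0)$. Let a new initial state choose between the two copies of $s_0$, with reward zero. All values exist. At least one copy has a finite optimal value and neither has $+\infty$, so the optimal value of the new state is finite. Only the first action permits a finite value if the configuration is accepted, and only the second if it is rejected. An algorithm as in the statement would contradict $(\star)$. ∎

Under D4, a computable utility function can still be optimized to any desired accuracy by truncating the horizon. Theorem 8c shows that, under D3 and D5, no bound on the error can be guaranteed.

### 8.3 Sums of Exponential Functions

The second dichotomy shows that, within the following family, growth in both directions is exactly what causes undecidability. Its decidable part reduces to the familiar analysis of a single exponential function [4, 14, 19].

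**Theorem 9.** *Assume that the utility function is a polynomial plus a finite sum $\sum_ic_i\gamma_i^w$, with rational $c_i\neq0$ and distinct positive rational bases $\gamma_i\ne1$. Consider MDPs that satisfy D3. If there are bases on both sides of 1, then the existence and the finiteness of $v_U^*(s)$ are undecidable. Otherwise, all values exist and the finiteness of $v_U^*(s)$ is decidable.*

*Proof.* In the first case, monotonicity forces a positive coefficient for the largest base and a negative one for the smallest. So D5 holds, and Theorem 8 applies.

Consider the second case. By D3, there is an $\eta>0$ such that, after every history and under every policy, a goal state is reached within $|S|$ further steps with probability at least $\eta$ [7]. Hence $\tau$ has a geometric tail, uniformly in the policy. Moreover, $|w_T|\le r_{\max}\tau$ for all $T$, where $r_{\max}$ is the largest absolute reward. Every polynomial in $|w_T|$ is therefore dominated by a random variable whose expectation is bounded uniformly in the policy. If there are no exponential terms, then all values exist and are uniformly bounded.

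Otherwise, let $\gamma$ be the base with the largest $|\ln\gamma|$, and let $\iota=\operatorname{sign}\ln\gamma$. By monotonicity, its coefficient has sign $\iota$. So there are $c,c'>0$ and a polynomial $f$ with
$$c\gamma^w-f(|w|)\le\iota U(w)\le c'\gamma^w+f(|w|).\tag{10}$$
If $E^{s,\pi}[\gamma^{w_\tau}]=\infty$, then $v_U^\pi(s)=\iota\infty$ by Fatou's lemma. If this expectation is finite, then the choice of $\eta$ gives
$$E^{s,\pi}[\gamma^{w_T};\tau>T]\le\eta^{-1}\gamma^{\iota|S|r_{\max}}\,E^{s,\pi}[\gamma^{w_\tau};\tau>T]\to0,$$
so $v_U^\pi(s)=E^{s,\pi}[U(w_\tau)]$. Thus all values exist.

Let opt denote the supremum if $\iota=1$ and the infimum if $\iota=-1$. By Eq. (10), $v_U^*(s)$ is finite exactly if $x^*(s)=\operatorname{opt}_\pi E^{s,\pi}[\gamma^{w_\tau}]$ is finite. The function $x^*$ is the least $x:S\to[0,\infty]$ with $x=1$ on $G$ and
$$x(s)\ge\operatorname{opt}_a\sum_{s'}P(s'|s,a)\,\gamma^{r(s,a,s')}x(s')\qquad(s\notin G),$$
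where $0\cdot\infty=0$. Indeed, $x^*$ is a solution by conditioning on the first transition. For any solution $x$ that is finite at the initial state, $\gamma^{w_t}x(s_t)$ is a supermartingale under every policy if $\iota=1$, and under a minimizing stationary policy if $\iota=-1$. Hence $x\ge x^*$.

It remains to decide whether some solution is finite at $s$. We enumerate the sets of states on which $x$ may be finite and, if $\iota=-1$, one action per state. Each case is a system of rational linear inequalities. ∎

## 9 Conclusions

We proved two dichotomies for finite MDPs with rational probabilities and integer rewards of both signs. Table 2 summarizes them. Its first three rows refer to the family of Theorem 9.

Table 2: Summary of Results

| Kind of Utility Function | Optimal Action (D4) | Existence of $v_U^*(s)$ (D3) | Finiteness of $v_U^*(s)$ (D3) |
|---|---|---|---|
| Linear or exponential | computable | always | decidable |
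| Others without bases on both sides of 1, such as $w-2^{-w}$ | uncomputable | always | decidable |
| Bases on both sides of 1, such as $2^w-2^{-w}$ | uncomputable | undecidable | undecidable |
| Any exponentially bounded function with D1 that is neither linear nor exponential | uncomputable | not classified in general | not classified in general |

Three questions remain open. The first is which utility functions that violate both D1 and D2 have exact planners. For these functions, every strict choice recurs at arbitrarily high and arbitrarily low wealth levels. The second is to classify existence and finiteness beyond Theorems 8 and 9. The third is whether one can decide that the optimal values of all states are finite simultaneously, since our construction uses auxiliary states with infinite values.
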